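# THE SHARP SLOPE CONDITION FOR BOUNDED MULTIPLIERS IN PARABOLIC BOTTLENECK CONTROL ON GRAPH DOMAINS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Bergounioux and Tröltzsch obtained bounded Lagrange multipliers for linear boundary control of the heat equation under the constraint $0\le u\le c+y$, $c\ge0$, on smooth domains in $\mathbb R^N$. We determine how far the smoothness can be reduced among domains bounded locally by the graph of a continuous Sobolev function $f$. Bounded multipliers exist for all bounded data with $c\ge0$ if $\nabla f$ lies in the Lorentz space $L^{2(N-1),2}$. Examples show that no weaker bound on the distribution of $|\nabla f|$ suffices. We also find the exact condition of this kind for multipliers in $L^p$, $p<\infty$, and show that a Gaussian estimate together with finite surface area cannot replace smoothness.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and let $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. Our subject is the problem

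$$\max\ \int_\Omega\alpha_\Omega\, y(T)+\int_Q\alpha_Q\,y+\int_\Sigma(\alpha_\Sigma\, y+\alpha_u u),$$

where the control $u\in L^\infty(\Sigma)$ and the state $y$ satisfy

$$y_t-\Delta y+dy=0\ \text{ in }Q,\qquad \partial_\nu y+by=u\ \text{ on }\Sigma,\qquad y(0)=0,\tag{1.1}$$

and $0\le u\le c+y$ a.e. on $\Sigma$. All data are bounded and measurable, and **$c\ge0$ throughout**. Integrals over $\Gamma$ refer to the surface measure $\sigma$.

Put $Ku=y|_\Sigma$ and write the objective as $\int_\Sigma au$. The problem and its dual become

$$(\mathcal P)\qquad\sup\Big\{\int_\Sigma au:\ u\in L^\infty(\Sigma),\ 0\le u\le c+Ku\Big\},$$

$$(\mathcal D)\qquad\min\Big\{\int_\Sigma c\mu:\ \mu\in L^1(\Sigma),\ \mu\ge0,\ \mu\ge a+K^\top\mu\Big\}.$$

The positive operator $K$ and its adjoint $K^\top$ are extended to all nonnegative measurable functions by monotone limits. Feasible pairs satisfy the weak duality inequality $\int au\le\int\mu(u-Ku)\le\int c\mu$. A *multiplier* is a feasible $\mu$ with $\int c\mu=\sup(\mathcal P)$. When the supremum is attained, this is the usual saddle point notion.

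Bergounioux and Tröltzsch [3] found a bounded multiplier when $\Gamma$ is sufficiently smooth and (1.1) has a Green's function with

$$0\le G(x,\xi,t)\le k_1t^{-N/2}\exp(-k_2|x-\xi|^2/t),\qquad 0<t\le T.\tag{1.2}$$

Later work treats quadratic and semilinear problems [4, 15, 16], to our knowledge always on Lipschitz or smoother domains. We ask how much regularity of $\Gamma$ is needed.

The closest earlier results concern Robin problems. For a single power-type peak, the quadratic one is critical for the trace $H^1(\Omega)\to L^2(\Gamma)$; see [14] and [11, Remark 1.4]. Bass, Burdzy and Chen [2] study boundedness of the expected boundary local time on cusps and certain fractal domains. General criteria use capacities or isoperimetric profiles [13, 5], and [12] gives $L^\infty$-estimates on other irregular domains. Our condition involves only the distribution of the slope of $\Gamma$, so it allows any arrangement of peaks, ridges and oscillations.

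Set $m=N-1$ and $x=(x',x_N)$. A *chart* consists of Cartesian coordinates, a closed cube $D\subset\mathbb R^m$, a continuous function $f\in W^{1,1}(D)$ and a number $h>0$. We require that a point with $x'\in D$ and $|x_N-f(x')|<h$ lie in $\Omega$ exactly when $x_N>f(x')$. We call $\Omega$ a *graph domain* if finitely many such graphs, taken over the interiors of their cubes, cover $\Gamma$. In a chart, $d\sigma=J\,dx'$ with $J=(1+|\nabla f|^2)^{1/2}$.

A *profile* is a nonincreasing function $g:(0,1]\to[1,\infty)$. A graph domain belongs to the class $\mathcal C(g)$ if, for some $L$, each of its charts satisfies

$$|\{x'\in D:\ |\nabla f(x')|>Lg(r)\}|\le Lr^m,\qquad 0<r\le1.\tag{1.3}$$

We prove that there are three cases.

1. If $\int_0^1g^2<\infty$, a bounded multiplier exists on every domain of $\mathcal C(g)$.
2. If $\int_0^1g^2=\infty$ but $\sqrt r\,g(r)\to0$ as $r\to0$, there is always a multiplier in every $L^p$, $p<\infty$, but there need not be a bounded one.
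3. Otherwise $\mathcal C(g)$ contains a domain on which, for suitable data, the unique multiplier lies in no $L^p$ with $p>1$. For other data on the same domain, $\sup(\mathcal P)=\infty$ and there is no multiplier.

Sections 2 and 3 prove existence, and Section 4 gives the examples. Section 5 shows that (1.2) is neither necessary nor sufficient on graph domains. Section 6 states the resulting classification and its form in Sobolev spaces.

## 2 TRACE ESTIMATES ON GRAPH DOMAINS

In this section $\Omega\in\mathcal C(g)$ and $\sqrt r\,g(r)$ is bounded. We write $\|\cdot\|$ for the norm of $H^1(\Omega)$. Constants $C$ depend only on $\Omega$, its charts and $g$.

Extend $g$ by $g(1)$ for $r>1$, and enlarge $L$ so that (1.3) holds for all $r>0$. Define

$$\omega(r)=\int_0^rg,\qquad \varepsilon_j=2^{-j/2}g(2^{-j}),\qquad \eta_k=\sum_{j\ge0}2^{-|j-k|/4}\varepsilon_j\quad(k\ge0).$$

Since $\omega(2^{-k})\le\sum_{j>k}2^{-j/2}\varepsilon_j$ and $g\ge1$, we have

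$$2^{-k}\le\omega(2^{-k})\le2^{-k/2}\eta_k,\qquad 2^{-1/4}\le\eta_{k+1}/\eta_k\le2^{1/4}.\tag{2.1}$$

The sequence $(\eta_k)$ is bounded, and it tends to zero if $\sqrt r\,g(r)\to0$. Moreover $\sum\varepsilon_j^2\le2\int_0^1g^2$. By Young's convolution inequality, $\int_0^1g^2<\infty$ therefore implies $\sum\eta_k^2<\infty$. It also implies $rg(r)^2\le\int_0^rg^2\to0$.

By (1.3), the decreasing rearrangement of $J$ satisfies $J^*(s)\le(1+L)g((s/L)^{1/m})$. For $E\subset D$ with $|E|\le r^m$, and for a cube $R\subset D$ of side $r$, this gives

$$\int_EJ\le Cr^{m-1}\omega(r),\qquad \operatorname{osc}_Rf\le C\omega(r).\tag{2.2}$$

The first bound follows from $\int_EJ\le\int_0^{r^m}J^*$ and the concavity of $\omega$. For the second, let $f_R$ be the mean of $f$ over $R$. The potential estimate [8, Lemma 7.16] and the Hardy–Littlewood inequality give

$$|f(x')-f_R|\le C\int_R|x'-\xi|^{1-m}|\nabla f(\xi)|\,d\xi\le C\int_0^{r^m}s^{1/m-1}J^*(s)\,ds\le C\omega(r).$$

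**Lemma 2.1** *There is a constant $C_1$ such that the numbers*

$$s_k=C_1\eta_k2^{-k(m-1/2)},\qquad \tau_k=\big(C_1\eta_k2^{k(m-1/2)}\big)^{1/2}$$

*satisfy $s_0\ge\sigma(\Gamma)$ and, for all Lipschitz functions $\phi$ and all $k\ge0$,*

$$\sigma\{x\in\Gamma:\ |\phi(x)|>\tau_k\|\phi\|\}\le s_k.\tag{2.3}$$

**Proof:** Work in one chart and divide $D$ dyadically. Put $h_k=C_0\eta_k2^{-k/2}$. By (2.1) and (2.2), we can choose $C_0$ so that $h_k$ bounds both the side of any cube $R$ of generation $k$ and the oscillation of $f$ on it. Note that $2^{1/4}\le h_{k-1}/h_k\le2^{3/4}$. Fix $k_0$ with $5h_{k_0}<h$. For $k\ge k_0$, the box

$$P_R=R\times\big(\max_Rf,\ \max_Rf+4h_k\big)$$

lies in the column $Z_R=\{x'\in R,\ 0<x_N-f(x')<5h_k\}\subset\Omega$. Let $\phi_R$ be the mean of $\phi$ over $P_R$. Poincaré's inequality on a box gives

$$\int_{P_R}|\phi-\phi_R|^2\le Ch_k^2\int_{P_R}|\nabla\phi|^2.\tag{2.4}$$

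Let $k>k_0$ and let $\hat R$ be the parent of $R$. Then $0\le\max_{\hat R}f-\max_Rf\le2h_k$, so $P_{\hat R}$ contains at least half of $P_R$. Applying (2.4) to both boxes yields

$$|\phi_R-\phi_{\hat R}|\le C(h_k2^{km})^{1/2}\|\phi\|.$$

The numbers $h_k2^{km}$ grow at least geometrically, and $|\phi_R|\le C\|\phi\|$ in generation $k_0$. Summing over the ancestors of $R$, we obtain

$$|\phi_R|\le C(h_k2^{km})^{1/2}\|\phi\|.\tag{2.5}$$

Next, for $(x',x_N)\in P_R$,

$$|\phi(x',f(x'))-\phi(x',x_N)|^2\le5h_k\int_0^{5h_k}|\partial_N\phi(x',f(x')+s)|^2\,ds.$$

Average over $x_N$, integrate over $R$ and use (2.4). This gives

$$\int_R|\phi(x',f(x'))-\phi_R|^2\,dx'\le Ch_k\int_{Z_R}|\nabla\phi|^2.$$

Sum over the cubes of generation $k$ and apply Chebyshev's inequality. Together with (2.5), this shows that

$$|\phi(x',f(x'))|\le C(h_k2^{km})^{1/2}\|\phi\|$$

outside a set of measure at most $2^{-km}$. By (2.2), the graph over that set has area at most $C2^{-k(m-1)}h_k$. Adding over the charts proves (2.3) for $k\ge k_0$. Finally, enlarge $C_1$ so that $s_{k_0}\ge\sigma(\Gamma)$. The cases $k<k_0$ are then trivial. ∎

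The sequence $s_k$ decreases to zero, and

$$\tau_{k+1}^2s_k\le C\eta_k^2.\tag{2.6}$$

One factor $\eta_k$ comes from the depth of the boundary layer and the other from its area. This is the origin of the square in $\int g^2$.

The next two proofs use Maz'ya's truncation method [13].

**Lemma 2.2** *The trace is bounded from $H^1(\Omega)$ to $L^2(\Gamma)$. If $\sqrt r\,g(r)\to0$, then for every $\epsilon>0$ there is $C_\epsilon$ with*

$$\int_\Gamma\phi^2\le\epsilon\int_\Omega|\nabla\phi|^2+C_\epsilon\int_\Omega\phi^2,\qquad\phi\in H^1(\Omega).\tag{2.7}$$

**Proof:** Graph domains have the segment property, so restrictions of functions in $C_c^\infty(\mathbb R^N)$ are dense in $H^1(\Omega)$ [1, Theorem 3.22]. We may thus take $\phi$ Lipschitz. For $j\in\mathbb Z$ put

$$\phi_j=\min\{(|\phi|-2^j)^+,2^j\},\qquad E_j=\{x\in\Gamma:|\phi|\ge2^{j+1}\}.$$

Then $\sum_j\|\phi_j\|^2\le\|\phi\|^2$. If $s_{k+1}<\sigma(E_j)\le s_k$, then (2.3) forces $2^j\le\tau_{k+1}\|\phi_j\|$. Hence (2.6) gives

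$$4^j\sigma(E_j)\le C\eta_k^2\|\phi_j\|^2.$$

Since $\int_{E_i}\phi^2\le16\sum_{j\ge i}4^j\sigma(E_j)$, letting $i\to-\infty$ proves that the trace is bounded.

If $\|\phi\|\le1$ and $2^{i+1}>\tau_n$, then $\sigma(E_i)\le s_n$, and so $\int_{E_i}\phi^2\le C\sup_{k\ge n}\eta_k^2$. When $\eta_k\to0$, the squared traces of these functions are therefore uniformly integrable.

If (2.7) failed, there would be Lipschitz functions of norm one that tend to zero in $L^2(\Omega)$ but not in $L^2(\Gamma)$. Integration along vertical segments gives

$$\int_D\phi(x',f(x'))^2\,dx'\le C\|\phi\|_{L^2(\Omega)}\|\phi\|,$$

so their traces tend to zero in measure. This contradicts Vitali's theorem. ∎

By density, the trace commutes with truncations, and (2.3) holds for all $\phi\in H^1(\Omega)$.

For $\Lambda\ge1$, let $w_\Lambda\in H^1(\Omega)$ be the solution of

$$\int_\Omega(\nabla w\cdot\nabla\phi+\Lambda w\phi)=\int_\Gamma\phi\qquad\text{for all }\phi\in H^1(\Omega).\tag{2.8}$$

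Testing with its negative part shows that $w_\Lambda\ge0$.

**Lemma 2.3** *If $\int_0^1g^2<\infty$, then $w_\Lambda\in L^\infty(\Gamma)$ and $\|w_\Lambda\|_{L^\infty(\Gamma)}\to0$ as $\Lambda\to\infty$.*

**Proof:** Write $w=w_\Lambda$, and let $l_k$ be the least $l\ge0$ with $\sigma\{w>l\}\le s_k$. Put $\delta=l_{k+1}-l_k$ and $\phi=\min\{(w-l_k)^+,\delta\}$. Equation (2.8) gives

$$\|\phi\|^2\le\int_\Gamma\phi\le\delta s_k.$$

Also $\delta\le\tau_{k+1}\|\phi\|$, since otherwise (2.3) would contradict the minimality of $l_{k+1}$. Hence $\delta\le\tau_{k+1}^2s_k\le C\eta_k^2$. For each $n$ it follows that

$$\|w\|_{L^\infty(\Gamma)}\le l_n+C\sum_{k\ge n}\eta_k^2\le s_n^{-1}\int_\Gamma w+C\sum_{k\ge n}\eta_k^2.$$

If $\Lambda\ge C_\epsilon/\epsilon$, then (2.7) and (2.8) give $\int_\Gamma w^2\le\epsilon\int_\Gamma w$, and thus $\int_\Gamma w\le\epsilon\sigma(\Gamma)$. Let first $\Lambda\to\infty$ and then $n\to\infty$. ∎

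## 3 EXISTENCE OF MULTIPLIERS

Let $\Omega\in\mathcal C(g)$, and assume one of the following:

$$\sqrt r\,g(r)\to0\ \text{ and }\ 2\le p<\infty,\qquad\text{or}\qquad\int_0^1g^2<\infty\ \text{ and }\ p=\infty.\tag{3.1}$$

By (2.7), the bilinear form of (1.1) is bounded and satisfies Gårding's inequality. For square integrable data, Lions' theorem gives a unique weak solution $y\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$ of

$$y_t-\Delta y+dy=F,\qquad\partial_\nu y+by=u,\qquad y(0)=y_0.\tag{3.2}$$

Testing with $y^-$ shows that nonnegative data give a nonnegative solution. In particular, $K$ is positive and bounded on $L^2(\Sigma)$.

After reversal of time, $K^\top$ is an operator of the same type. Furthermore $a=\alpha_u+\Psi|_\Sigma$, where $\Psi$ solves the backward version of (3.2) with data $\alpha_Q,\alpha_\Sigma,\alpha_\Omega$.

**Lemma 3.1** *Under (3.1), $a\in L^p(\Sigma)$. For a suitable $\lambda$, the operators $K$ and $K^\top$ are contractions in the norms $\|e^{-\lambda t}u\|_{L^p(\Sigma)}$ and $\|e^{\lambda t}\mu\|_{L^p(\Sigma)}$, respectively.*

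**Proof:** By time reversal, it suffices to prove the assertion on $K$ and to show that $y|_\Sigma\in L^p$ when the data in (3.2) are bounded.

Let $p<\infty$. For large $\lambda$, (2.7) gives, with $\kappa=2$,

$$\frac2p\int_\Omega|\nabla v|^2+(\lambda-\|d\|_\infty-1)\int_\Omega v^2+\int_\Gamma bv^2\ \ge\ \kappa\int_\Gamma v^2,\qquad v\in H^1(\Omega).\tag{3.3}$$

Put $z=e^{-\lambda t}y$, $\zeta=\min\{|z|,n\}$, $\phi=z\zeta^{p-2}$ and $v=z\zeta^{p/2-1}$. With $p'=p/(p-1)$,

$$z\phi=v^2,\qquad|\phi|^{p'}\le v^2,\qquad\nabla z\cdot\nabla\phi\ge\tfrac2p|\nabla v|^2.$$

Test the equation for $z$ with $\phi$, and use $|F\phi|\le|F|^p+v^2$. By (3.3),

$$\kappa\int_\Sigma v^2\le\|e^{-\lambda t}u\|_{L^p(\Sigma)}\Big(\int_\Sigma v^2\Big)^{1/p'}+\int_Q|F|^p+\int_\Omega|y_0|^p.$$

As $n\to\infty$, $v^2$ increases to $|z|^p$. Hence $y|_\Sigma\in L^p$. If $F$ and $y_0$ vanish, the estimate shows that $K$ has weighted norm at most $1/\kappa$.

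Let $p=\infty$. Put $\delta=1/(8+8\|b\|_\infty)$, and use Lemma 2.3 to choose $\Lambda$ with $w_\Lambda\le\delta$ on $\Gamma$. With $\lambda=\Lambda+\|d\|_\infty$, the function $\bar y=2e^{\lambda t}(w_\Lambda+\delta)$ satisfies, in the weak sense,

$$\bar y_t-\Delta\bar y+d\bar y\ge2\delta,\qquad\partial_\nu\bar y+b\bar y\ge e^{\lambda t},\qquad\bar y(0)\ge2\delta.$$

By comparison, every solution with bounded data is dominated in modulus by a multiple of $\bar y$. Moreover, $|u|\le e^{\lambda t}$ implies $|Ku|\le\bar y\le\frac12e^{\lambda t}$ on $\Sigma$. ∎

We can now use the fixed point equation of [3].

**Theorem 3.1** *Let $\Omega\in\mathcal C(g)$, assume (3.1), and let the data be bounded with $c\ge0$. Then*

$$\bar\mu=\max\{0,a+K^\top\bar\mu\}$$

*has a unique solution in $L^p(\Sigma)$, and this solution is a multiplier. There is also $\bar u\in L^p(\Sigma)$ with $0\le\bar u\le c+K\bar u$ and $\int_\Sigma a\bar u=\sup(\mathcal P)$.*

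**Proof:** Lemma 3.1 and Banach's fixed point theorem give $\bar\mu$. Let $\chi$ be the indicator of $\{\bar\mu>0\}$. The equation $\bar u=\chi(c+K\bar u)$ has a unique solution in $L^p$, and its Neumann series shows that $\bar u\ge0$. Hence $\bar u\le c+K\bar u$. By the choice of $\chi$,

$$\int_\Sigma a\bar u=\int_\Sigma(\bar\mu-K^\top\bar\mu)\bar u=\int_\Sigma\bar\mu(\bar u-K\bar u)=\int_\Sigma c\bar\mu.$$

The controls $u_0=0$, $u_n=\min\{n,\chi(c+Ku_{n-1})\}$ increase, are feasible for $(\mathcal P)$, and lie below $\bar u$. Their limit solves the equation for $\bar u$, so it equals $\bar u$. Thus $\sup(\mathcal P)\ge\int c\bar\mu$, and weak duality gives equality. ∎

By uniqueness in $L^2$, the function $\bar\mu$ does not depend on $p$.

## 4 TWO COUNTEREXAMPLES

The examples use the data

$$c=\alpha_u=1,\qquad d=\alpha_\Omega=\alpha_Q=\alpha_\Sigma=0,\qquad b=b(x)\in[0,1].\tag{4.1}$$

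The domains of this section have a bounded trace by Lemma 2.2, so (1.1) is well posed for these data. Write $\check u(x,t)=u(x,T-t)$. Then $K^\top\check u$ is the time reversal of $Ku$. The function

$$u_*=\sum_{k\ge0}K^k1$$

takes values in $[1,\infty]$ and satisfies $u_*=1+Ku_*$. It is the least nonnegative function with $u\ge1+Ku$.

**Lemma 4.1** *For the data (4.1), $\sup(\mathcal P)=\int_\Sigma u_*$. If this value is finite, $\check u_*$ is the unique multiplier. Otherwise $(\mathcal D)$ has no feasible point.*

**Proof:** Every feasible $\mu$ satisfies $\mu\ge\check u_*$. The feasible controls $u_0=0$, $u_n=\min\{n,1+Ku_{n-1}\}$ increase to a solution of $u=1+Ku$. Hence $\sup(\mathcal P)\ge\int u_*$. If $u_*$ is integrable, then $\check u_*$ is feasible for $(\mathcal D)$, and weak duality completes the proof. ∎

**Theorem 4.1** *Let $\int_0^1g^2=\infty$ and $\sqrt r\,g(r)\to0$. There is $\Omega\in\mathcal C(g)$, with boundary smooth except at one point, on which the unique multiplier for the data (4.1) with $b=0$ is unbounded.*

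**Proof:** Averaging $g(rs)$ against a smooth probability density supported in $1<s<2$ gives a smooth profile between $g(2r)$ and $g(r)$. We may therefore assume that $g$ is smooth.

Put $f(x')=\omega(|x'|)$. Choose $\Omega\subset\{x_N>0\}$, smooth away from the origin, that coincides with $\{x_N>f(x')\}$ below height one. Since $|\nabla f|=g(|x'|)$, we have $\Omega\in\mathcal C(g)$. By Theorem 3.1 and Lemma 4.1, $\check u_*$ is the unique multiplier.

Suppose that $u_*\le M$. The state $y$ of the control $u=1$ then satisfies $y\le M$ on $\Sigma$. Testing with $(y-M)^+$ shows that $0\le y(t)\le M$ in $\Omega$ for all $t$. Thus $Y=T^{-1}\int_0^Ty\,dt$ satisfies $0\le Y\le M$ and

$$\int_\Omega\nabla Y\cdot\nabla\phi\ge\int_\Gamma\phi-\frac MT\int_\Omega\phi,\qquad0\le\phi\in H^1(\Omega).\tag{4.2}$$

Let $\gamma=g\circ\omega^{-1}$, which is nonincreasing and unbounded near zero. Choose $0<z_0<1$ with $Mz_0/T\le\frac12$. For $n\ge\gamma(z_0)$, define a continuous function $H$ by $H=0$ on $[z_0,\infty)$ and

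$$-H'(s)=\tfrac12\big(\min\{\gamma(s),n\}-\gamma(z_0)\big)+\frac MT(z_0-s),\qquad0<s<z_0.$$

Then $H'$ is Lipschitz, and on $(0,z_0)$ we have $H''\ge M/T$ and $0\le-H'\le\gamma$. In particular $|H'(f(x'))|\le J(x')$. Regard $H$ as a function of $x_N$ and integrate by parts along vertical lines. For $0\le\phi\in H^1(\Omega)$ this gives

$$\int_\Omega\nabla H\cdot\nabla\phi\le\int_\Gamma\phi-\frac MT\int_{\Omega\cap\{x_N<z_0\}}\phi.\tag{4.3}$$

Take $\phi=(H-Y)^+$, which vanishes for $x_N\ge z_0$. Subtracting (4.2) from (4.3) yields $\nabla\phi=0$, so $\phi=0$. Hence $H(0)\le M$ for every $n$. This is impossible, because

$$\int_0^{z_0}\gamma(s)\,ds=\int_0^{\omega^{-1}(z_0)}g(r)^2\,dr=\infty.\qquad∎$$

The second example needs a lower bound for the total heat input. We adapt the logarithmic test function used by Cabré and Martel [6] for singular potentials.

**Lemma 4.2** *Let $y$ be a weak solution of $y_t=\Delta y$, $\partial_\nu y=u\ge0$, $y(0)=0$. Suppose that $u\ge1+y$ on $\Gamma'\times(0,T)$ for some $\Gamma'\subset\Gamma$. If $\phi$ is Lipschitz, $0\le\phi\le1$, and $V=|\Omega\cap\{\phi>0\}|>0$, then*

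$$|\Omega|+\int_\Sigma u\ \ge\ V\exp\Big[\frac TV\Big(\int_{\Gamma'}\phi^2-\int_\Omega|\nabla\phi|^2\Big)\Big].\tag{4.4}$$

**Proof:** Put $w=1+y\ge1$ and test with $\phi^2/w$. Since $\nabla w\cdot\nabla(\phi^2/w)\le|\nabla\phi|^2$,

$$T\Big(\int_{\Gamma'}\phi^2-\int_\Omega|\nabla\phi|^2\Big)\le\int_\Omega\phi^2\log w(T)\le V\log\Big(\frac1V\int_\Omega w(T)\Big).$$

The last step is Jensen's inequality. Testing with $1$ gives $\int_\Omega w(T)=|\Omega|+\int_\Sigma u$. ∎

The following construction will be used twice. Fix $\psi\in C_c^\infty((-1,1)^m)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]^m$. For $j\ge2$, take $x_j=2^{-j}e_1$ and $0<r_j\le2^{-j-2}$. The cubes $B_j=x_j+r_j[-1,1]^m$ are disjoint.

Start from a smooth bounded domain in $\{x_N>0\}$ that contains $[-2,2]^m\times(0,3)$. Replace its flat bottom by the graph of a function $f$ that vanishes outside $\bigcup B_j$. We call the result $\Omega_f$ and denote the graph over $B_j$ by $\Gamma_j$.

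**Theorem 4.2** *Let $\limsup_{r\to0}\sqrt r\,g(r)>0$. There is $\Omega\in\mathcal C(g)$, with boundary smooth except at one point, such that the following hold for the data (4.1).*

*(a) If $b=0$, then $\sup(\mathcal P)=\infty$ and $(\mathcal D)$ has no feasible point.*

*(b) For a suitable measurable $b:\Gamma\to[0,1]$, the value $\sup(\mathcal P)$ is finite, and the unique multiplier belongs to no $L^p(\Sigma)$ with $p>1$.*

**Proof:** *The domain.* Choose the $r_j$ so that $r_{j+1}\le r_j/2$ and $\inf_j\sqrt{r_j}\,g(r_j)>0$. Define $A>0$ by $A^2\int\psi^2|\nabla\psi|=2\int\psi$. Let $\Omega=\Omega_f$, where

$$f(x')=-A\sum_j\sqrt{r_j}\ \psi\Big(\frac{x'-x_j}{r_j}\Big).$$

This series converges uniformly and in $W^{1,1}$. If $r_j\ge r$, then $|\nabla f|\le Cr_j^{-1/2}\le Cg(r)$ on $B_j$. The remaining cubes have total measure at most $Cr^m$. Hence $\Omega\in\mathcal C(g)$. The same argument gives $\Omega\in\mathcal C(r^{-1/2})$, so the trace is bounded.

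Let $\phi_j=-x_N/(A\sqrt{r_j})$ in the spike $\{x'\in B_j,\ f(x')<x_N<0\}$, and let $\phi_j=0$ elsewhere in $\Omega$. The spike has volume $V_j=Ar_j^{m+1/2}\int\psi$, and

$$\int_\Omega|\nabla\phi_j|^2=\frac{V_j}{A^2r_j},\qquad\int_{\Gamma_j}\phi_j^2\ge Ar_j^{m-1/2}\int\psi^2|\nabla\psi|=\frac{2V_j}{A^2r_j}.\tag{4.5}$$

*Feedback on finitely many spikes.* Let $\theta=\sum\theta_j1_{\Gamma_j}$ be a finite sum with $0\le\theta_j\le1$. Let $S_\theta$ denote the operator $K$ formed with $-\theta$ in place of $b$.

The classical trace inequality on the smooth support of $\theta$, together with the boundedness of the full trace, gives (3.3) for this coefficient with some $\kappa>0$. By the proof of Lemma 3.1, $S_\theta$ is well defined, positive and bounded on $L^p(\Sigma)$ for $2\le p<\infty$. Put

$$y_\theta=S_\theta1,\qquad\Phi(\theta)=\int_\Sigma y_\theta.$$

For $\theta\le\theta'$ we have $y_{\theta'}-y_\theta=S_\theta[(\theta'-\theta)y_{\theta'}]\ge0$. Since $S_\theta^\top1=\check y_\theta$, integration gives

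$$\Phi(\theta')-\Phi(\theta)=\int_\Sigma(\theta'-\theta)\,y_{\theta'}\,\check y_\theta.\tag{4.6}$$

Thus $\Phi$ is nondecreasing and continuous in each coefficient. For $\theta=1_{\Gamma_j}$, apply Lemma 4.2 to the Neumann datum $1+\theta y_\theta$. By (4.5),

$$|\Omega|+T\sigma(\Gamma)+\Phi(1_{\Gamma_j})\ge V_j\,e^{T/(A^2r_j)}\longrightarrow\infty.\tag{4.7}$$

*Comparison with $u_*$.* Suppose that $b+\theta\le1$, and put $u_\theta=1+(b+\theta)y_\theta$. Then $Ku_\theta=y_\theta$, so $u_\theta$ solves

$$u=1+(b+\theta)Ku.$$

It is the only solution in $L^2$, because the state of any such solution satisfies $\partial_\nu y-\theta y=1$. The series $\sum_k((b+\theta)K)^k1$ is dominated by $u_\theta$ and solves the same equation, so it equals $u_\theta$. Consequently $u_\theta\le u_*$, and

$$u_*=1+Ku_*\ge1+y_\theta.\tag{4.8}$$

For $b=0$, (4.7) and (4.8) give $\int u_*=\infty$. Lemma 4.1 proves (a).

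*Choice of $b$.* Start with $\theta^0=0$, and suppose that $\theta^{i-1}$ has been chosen. By (4.7) and continuity, for every large $j$ there is $\vartheta\in(0,1]$ such that $\theta^i=\theta^{i-1}+\vartheta1_{\Gamma_j}$ satisfies

$$\Phi(\theta^i)=\Phi(\theta^{i-1})+2^{-i}.$$

By (4.6) and Hölder's inequality,

$$2^{-i}\le\|y_{\theta^i}\|_{L^{1+1/i}(\Sigma)}\ \|y_{\theta^{i-1}}\|_{L^{i+1}(\Gamma_j\times(0,T))}.$$

The last factor tends to zero as $j\to\infty$. Fix $j$, larger than all earlier choices, so that $\|y_{\theta^i}\|_{L^{1+1/i}(\Sigma)}\ge i$.

The functions $y_{\theta^i}$ increase to some $y\in L^1(\Sigma)$, which lies in no $L^p$ with $p>1$. Set $b=1-\lim_i\theta^i$. Then (4.8) gives $u_*\ge1+y$. Moreover $u_{\theta^i}\uparrow1+y$ and $Ku_{\theta^i}\uparrow y$. Thus $1+y$ solves $u=1+Ku$, and minimality gives $u_*=1+y$. Lemma 4.1 proves (b). ∎

The loss of regularity in Theorems 4.1 and 4.2(b) also occurs when a bounded optimal control exists. If $c=1$ is replaced by $c=0$, weak duality shows that $u=0$ is optimal, while every multiplier still dominates $\check u_*$.

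## 5 THE ROLE OF THE GAUSSIAN ESTIMATE

Estimate (1.2) is not necessary for bounded multipliers. Theorem 3.1 with $p=\infty$ covers the peak $x_N>|x'|^\alpha$ for $\frac12<\alpha<1$. This domain has density zero at its tip. For $b=d=0$, estimate (1.2) would therefore contradict $\int_\Omega G(x,\xi,t)\,d\xi=1$ for $|x|\le\sqrt t$ and small $t$.

We now show that it is not sufficient either. In this section $K$ is the integral operator with kernel $G$, as in [3]. The proof of Lemma 4.1 applies unchanged. We use three published results.

* A bounded domain given locally by graphs of bounded continuous functions with $|f(x+e)+f(x-e)-2f(x)|\le C|e|$ is non-tangentially accessible [9]. It is therefore a uniform domain, and so has the Sobolev extension property [10].
* The Neumann heat kernel of a bounded extension domain satisfies (1.2) [7, Theorem 3.2.9]. By continuity, the estimate holds up to smooth boundary points.
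* For $1\le q<\infty$, the norm of $\sum_{k=1}^n\cos(2^k\pi s)$ in $L^q(-\frac12,\frac12)$ lies between two positive multiples of $\sqrt n$, with constants depending only on $q$ [17, Chapter V, §8].

**Theorem 5.1** *For each $N\ge2$ there is a graph domain of finite surface area, with boundary smooth except at one point, whose Neumann Green's function satisfies (1.2), and on which the data (4.1) with $b=0$ give $\sup(\mathcal P)=\infty$ and no multiplier. For $N\ge3$, its charts belong to $W^{1,q}$ for every $q<N-1$.*

**Proof:** Take $r_j=2^{-j^3}$. Let $n_j=\lceil(j/r_j)^2\rceil$ if $N\ge3$, and $n_j=\lceil(j^2r_j)^{-2}\rceil$ if $N=2$. Put $\Omega=\Omega_f$, where

$$f(x')=\sum_jr_jF_j\Big(\frac{x'-x_j}{r_j}\Big),\qquad F_j(\xi)=\psi(\xi)\sum_{k=1}^{n_j}2^{-k}\sin(2^k\pi\xi_1).$$

Let $f_l$ collect the terms with $r_j2^{-k}=2^{-l}$. They have disjoint supports, so $\|f_l\|_\infty\le2^{-l}$ and $\|D^2f_l\|_\infty\le C2^l$. Hence

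$$|f(x+e)+f(x-e)-2f(x)|\le C\sum_l\min\{2^{-l},2^l|e|^2\}\le C|e|.$$

This gives (1.2). The estimate for lacunary sums gives

$$\sigma(\Gamma_j)\ge C^{-1}r_j^m\sqrt{n_j},\qquad\int_{B_j}|\nabla f|^q\le C_q\,r_j^mn_j^{q/2}.$$

The upper bounds are summable for $1\le q<m$ if $N\ge3$, and for $q=1$ if $N=2$.

The boundary is smooth near $\Gamma_j$, so (2.7) holds with $\Gamma_j$ in place of $\Gamma$. For square integrable data on $\Gamma_j\times(0,T)$, the Green representation is the weak solution. The proof of Lemma 3.1 with $p=2$ shows that

$$u_j=\sum_{k\ge0}(1_{\Gamma_j}K)^k1_{\Gamma_j}$$

converges in $L^2$. We have $u_j\le u_*$, and $u_j=1+Ku_j$ on $\Gamma_j\times(0,T)$. If $M=|\Omega|+\int u_*$ were finite, Lemma 4.2 would give

$$\sigma(\Gamma_j)\le\int_\Omega|\nabla\phi|^2+\frac VT\log\frac MV\tag{5.1}$$

for all Lipschitz $0\le\phi\le1$ with $\phi=1$ on $\Gamma_j$.

The set $\Gamma_j$ lies in a ball of radius $Cr_j$. If $N\ge3$, take a standard cutoff supported in the doubled ball. The right side of (5.1) is then $O(r_j^{m-1})$, while the left side is at least $C^{-1}jr_j^{m-1}$. If $N=2$, take the logarithmic cutoff between the radii $Cr_j$ and $\sqrt{r_j}$. The right side is then $O(j^{-3})$, while the left side is at least $C^{-1}j^{-2}$.

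In both cases (5.1) fails for large $j$. Hence $\int u_*=\infty$, and Lemma 4.1 applies. ∎

The exponent $N-1$ cannot be increased. If the charts lie in $W^{1,q}$ with $q>m$, Hölder's inequality bounds the area of $\Gamma$ in a ball of radius $r$ by $Cr^{m-m/q}$. Then (1.2) gives $\int_\Gamma G\,d\sigma\le Ct^{-1/2-m/(2q)}$ in either variable, which is integrable in $t$. So $K$ and $K^\top$ are contractions in the weighted $L^\infty$-norms, and the proof of Theorem 3.1 yields a bounded multiplier for bounded $a$ and $c\ge0$.

## 6 THE SHARP CONDITIONS

Theorems 3.1, 4.1 and 4.2 together give the main result.

**Theorem 6.1** *Let $g$ be a profile and $1\le p\le\infty$. A multiplier in $L^p(\Sigma)$ exists for every $\Omega\in\mathcal C(g)$ and all bounded data with $c\ge0$ if and only if*

$$\int_0^1g(r)^2\,dr<\infty\quad\text{when }p=\infty,\qquad\qquad\lim_{r\to0}\sqrt r\,g(r)=0\quad\text{when }p<\infty.$$

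**Corollary 6.1** *Consider graph domains and bounded data with $c\ge0$.*

*(a) If $\nabla f\in L^{2(N-1),2}$ in every chart, there are a bounded optimal control and a bounded multiplier. This includes charts in $W^{1,q}$ with $q>2(N-1)$, and charts in $H^1$ when $N=2$.*

*(b) If $N\ge3$ and the charts lie in $W^{1,2(N-1)}$, there is a multiplier in every $L^p$ with $p<\infty$, but there need not be a bounded one.*

*(c) For charts in $W^{1,q}$ with $1\le q<2(N-1)$, there need not be a multiplier. Even when $\sup(\mathcal P)$ is finite, there need not be one in any $L^p$ with $p>1$.*

**Proof:** Every graph domain belongs to $\mathcal C(g)$ for $g(r)=1+\max_f|\nabla f|^*(r^m)$, where the maximum runs over its charts.

The condition $\nabla f\in L^{2m,2}$ means $\int_0^\infty|\nabla f|^*(s)^2s^{1/m-1}\,ds<\infty$. The substitution $s=r^m$ turns it into $\int_0^1g^2<\infty$, so Theorem 3.1 proves (a).

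If $\nabla f\in L^{2m}$, then $s|\nabla f|^*(s)^{2m}\to0$ as $s\to0$, and hence $\sqrt r\,g(r)\to0$. This gives the existence statement in (b). For the example, apply Theorem 4.1 to $g(r)=(r\log(e/r))^{-1/2}$. Its charts lie in $W^{1,2m}$ because $\int_0^1g^{2m}r^{m-1}\,dr<\infty$ for $m\ge2$.

For (c), apply Theorem 4.2 to $g(r)=r^{-1/2}$. The charts then lie in $W^{1,q}$ for every $q<2m$. ∎
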